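\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\JJ}{{\mathcal J}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\WW}{{\mathcal W}}
\newcommand{\YY}{{\mathcal Y}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\II}{{\mathcal I}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\ad}{\operatorname{ad}}

\title{\LARGE \bf Symmetry preserving flatness of infinite order\\ for $n$-level quantum gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies controllable driftless quantum systems on $SU(n)$ under transformations that are convergent functions of all the derivatives of the control at the current time. Any two such systems with the same number $m\geq3$ of controls are shown to be equivalent, through a time-independent transformation that commutes with right translations and with time re-parameterizations. The equivalence holds on the whole state space, for controls near suitable periodic ones, in a class containing all Gevrey functions. For $n\geq3$, it follows that a symmetry preserving flat output of this kind exists if and only if $m\geq2n-2$, except for $n=4$, where the threshold is $5$. When it exists, every gate is generated by a smooth pulse obtained from an explicit output curve.
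\end{abstract}

\section{Introduction}

Consider an $n$-level quantum system driven by resonant fields. After the rotating wave approximation, its propagator obeys
\begin{equation}\label{dyn:eq}
\imath\dot U=\Big(\sum_{k=1}^m u_kH_k\Big)U,\qquad U\in SU(n),\quad u\in\RR^m,
\end{equation}
where the $H_k$ are traceless Hermitian matrices, not necessarily independent. We assume controllability: the $\imath H_k$ generate $\mathfrak{su}(n)$. Generating a gate means steering $U$ from $I$ to a given matrix. This can always be done with a succession of pulses, one Hamiltonian at a time.

For a qubit, Pereira da Silva and Rouchon~\cite{PR} found a much more precise description. The trajectories are parameterized, without integration, by the immersed curves of $\CC\PP^1$. Thus the system is flat~\cite{FLMR}. Moreover, the flat output is compatible with right translations in the sense of~\cite{MRR}, and with changes of clock. For larger $n$, flatness fails in general. For instance, the two-input criterion of~\cite{MR} would require a subalgebra of codimension $3$, and $\mathfrak{su}(n)$ has none for $n\geq3$. The later work~\cite{SPR} uses Lyapunov techniques instead. Even for a flat system, the existence of a symmetry preserving flat output is a separate question, raised in~\cite{MMR}.

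Here we allow convergent expressions in infinitely many derivatives, as is usual in the flatness theory of partial differential equations (see, e.g.,~\cite{heat}). For finite-dimensional systems, formal series of this type were studied in~\cite{ABP}, and Ollivier~\cite{Oll} records the folklore conjecture that they make every controllable system flat. Our question is what can be achieved \emph{while preserving the symmetries}. We show that, near suitable periodic controls and for $m\geq3$, the Hamiltonians play no role: the only invariants are $n$ and $m$. In particular, the picture of~\cite{PR} extends to every controllable system with $2n-2$ controls, with a flat output in $\CC\PP^{n-1}$.

In section~\ref{equiv:sec}, theorem~\ref{equiv:thm} establishes a time-periodic equivalence between any two analytic right-invariant systems on the same group with $m\geq2$ inputs, near closed trajectories of the same period with controllable linearization. Such trajectories come from Coron's return method~\cite{Coron,SPR}. We use the formulation of flatness by invertible matrices of differential operators~\cite{AMP,Lev}, and Gromov's way of solving underdetermined equations by differential right inverses~\cite[\S2.3]{Gro}. The latter yields maps between systems, but not invertible ones: a small differential perturbation of the identity generally has no differential inverse. The core of the paper is an iteration that restores invertibility.

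In section~\ref{flat:sec}, theorem~\ref{geo:thm} removes the time dependence for~\eqref{dyn:eq} when $m\geq3$, and theorem~\ref{flat:thm} gives the flat output and the exact number of controls it needs. In section~\ref{plan:sec}, theorem~\ref{steer:thm} shows that this single flat output reaches every gate. Section~\ref{concl:sec} contains some remarks. Part A of the appendix proves the basic estimates, part B the final inversion, and part C the existence of reference trajectories.

\section{A symmetry preserving equivalence}\label{equiv:sec}

For a sequence $z=(z_0,z_1,\ldots)$ of vectors, $p>1$ and $\tau>0$, set
$$|z|_{p,\tau}=\sup_j e^{-\tau j^p}|z_j|.$$
Let $\JJ_p$ be the Fr\'echet space of real sequences for which these norms are finite for all $\tau>0$. It contains the jet $(u,\dot u,\ddot u,\ldots)$ of any Gevrey function. Put $\TT=\RR/2\pi\mathbb Z$. A map on an open set $\VV\subset\TT\times\JJ_p$ is \emph{analytic} if it locally extends to a bounded holomorphic map on the complexification. A smooth control is \emph{admissible} for $\VV$ if $t\mapsto(t,u(t),\dot u(t),\ldots)$ is a continuous path in $\VV$. Along such a path, $d/dt$ acts on analytic maps as
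$$D=\partial_t+\sum_j z_{j+1}\partial_j,\qquad \partial_j=\partial/\partial z_j .$$

Let $G$ be a matrix Lie group, with Lie algebra $\mathfrak g\simeq\RR^d$. Consider two systems
\begin{equation}\label{two:eq}
\dot g=a(t,u)\,g,\qquad \dot{\tilde g}=\tilde a(t,v)\,\tilde g,\qquad u,v\in\RR^m,\quad m\geq2,
\end{equation}
where $a,\tilde a$ are $\mathfrak g$-valued, real analytic and $2\pi$-periodic in $t$. A tilde always refers to the second system. A \emph{regular loop} is an analytic $2\pi$-periodic solution $(\bar g,\bar u)$ such that the vectors $\bar g^{-1}\,\partial_{u_k}a(t,\bar u)\,\bar g$, for all $t$ and $k$, span $\mathfrak g$.

Assume that each system has a regular loop. Replace $(g,u)$ by $(\bar g^{-1}g,u-\bar u)$, and likewise for the second system. Then $a(t,0)=\tilde a(t,0)=0$, and the $d$ rows of $\partial_ua(t,0)$ are linearly independent functions of $t$, as are those of $\partial_v\tilde a(t,0)$.

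\subsection{The linearized systems}

In this subsection, functions are analytic germs along $\TT\times\{0\}$ in $t$ and finitely many $z_j=u^{(j)}$. Operators are polynomials in $D$ with such coefficients. The linearization of the first system is the $d\times(d+m)$ operator
$$\LL=(\nabla,\,-\partial_ua),\qquad \nabla=D-\ad a .$$
We reduce it by column operations, in the spirit of Stafford's theorem~\cite{Sta}.

Call a column $b$ of $d$ functions \emph{cyclic} if its entries at $z=0$ are linearly independent. By analyticity and compactness, finitely many columns $(\nabla^jb)$ then span $\RR^d$ at each point of $\TT\times\{0\}$. So every column of functions is a combination of these. Since $(\nabla b)=\nabla\circ b-bD$, every column of functions has the form $b\,\ell+\nabla\circ r$, with $\ell,r$ operators. Hence, if one of the last $m$ columns of $\LL$ is cyclic, a column operation replaces any other of them by an arbitrary column of functions.

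Let $b_1,\ldots,b_m$ be these columns. Let $k$ exceed the vanishing order at $t=0$ of every nonzero linear combination of their entries at $z=0$. Then $\sum_j(\sin t)^{(j-1)k}b_j$ is cyclic, because the nonzero terms of a linear relation would have distinct vanishing orders. Put this column in place of $b_1$. Use it to replace $b_2$ by
$$b^*=(\cos t,\sin t,\cos2t,\sin2t,\ldots)^T,$$
with a last entry $1$ if $d$ is odd. Then use $b^*$ to cancel the other $m-1$ columns.

The Wronskian of $b^*$ never vanishes. So there is a row $\varrho_0$ with $\varrho_0(\nabla^jb^*)=\delta_{j,d-1}$ for $j<d$. Set $\varrho_{j+1}=D\varrho_j+\varrho_j\ad a$. The product $\varrho_j(\nabla^ib^*)$ is $0$ for $i+j<d-1$ and $\pm1$ for $i+j=d-1$. Thus $\varrho_0,\ldots,\varrho_{d-1}$ form a basis. The relations
$$\varrho_j(\nabla\xi+b^*\upsilon)=D(\varrho_j\xi)-\varrho_{j+1}\xi+(\varrho_jb^*)\upsilon,\qquad j<d,$$
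show that $(\xi,\upsilon)\mapsto(\nabla\xi+b^*\upsilon,\varrho_0\xi)$ is triangular in this basis, with a differential inverse. Undoing the column operations, we obtain operators $\Omega,R,S$, where $\Omega$ has $m$ rows, such that
\begin{equation}\label{inv:eq}
\begin{pmatrix}\LL\\ \Omega\end{pmatrix}^{-1}=\begin{pmatrix}R&S\end{pmatrix}.
\end{equation}
The same holds for the second system. At $z=0$ the two reduced forms coincide, and the first $d$ columns were never modified. So there is an invertible operator $W$, whose coefficients depend only on $t$, such that
\begin{equation}\label{W:eq}
W=\begin{pmatrix}I&W_1\\0&W_2\end{pmatrix},\qquad \tilde\LL\,W=\LL\quad\text{at }z=0 .
\end{equation}

\subsection{The equations of an equivalence}

Introduce a small parameter $\varepsilon$, and write from now on $u^{(j)}=\varepsilon z_j$. We look for a function $h=(x,w)$ of $(t,z)$ and set
$$\tilde g=\gamma g,\qquad \gamma=\exp(\varepsilon x),\qquad v=\varepsilon w .$$
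Trajectories are sent to trajectories when the following expression vanishes:
$$F(h)=\varepsilon^{-1}\big((D\gamma)\gamma^{-1}+\gamma\,a(t,\varepsilon z_0)\gamma^{-1}-\tilde a(t,\varepsilon w)\big).$$

A \emph{form} is a finite combination of $\xi=\varepsilon^{-1}dg\,g^{-1}$ and the $dz_j$, whose coefficients are functions of $(t,z)$. Here $d$ is taken at fixed $t$ and commutes with $D$. In particular, $D\xi$ is given by $\LL(\xi,dz_0)=0$. Put
$$\omega=\Omega(\xi,dz_0),\qquad
\tilde\xi=\varepsilon^{-1}d\gamma\,\gamma^{-1}+\gamma\xi\gamma^{-1},\qquad
\theta(h)=\tilde\Omega(\tilde\xi,dw),$$
where the tilded operators are evaluated at $v=\varepsilon w$. By~\eqref{inv:eq}, $(\xi,dz_0)=S\omega$. Differentiating $\varepsilon F=(D\tilde g)\tilde g^{-1}-\tilde a$ gives
\begin{equation}\label{dF:eq}
dF=\tilde\LL(\tilde\xi,dw)-\varepsilon[F,\tilde\xi].
\end{equation}
Our aim is to solve
\begin{equation}\label{goal:eq}
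F(h)=0,\qquad \theta(h)=P\omega,\qquad P\text{ an invertible }m\times m\text{ operator}.
\end{equation}

All these expressions are analytic at $\varepsilon=0$. There, \eqref{inv:eq} and~\eqref{W:eq} provide the solution
$$h_0=(W_1z_0,W_2z_0),\qquad P_0=\tilde\Omega WS,\qquad P_0^{-1}=\Omega W^{-1}\tilde S .$$
We keep $h_0,P_0$ fixed. For $\varepsilon\ne0$ they satisfy~\eqref{goal:eq} up to $O(\varepsilon)$.

There is an integer $c$ such that $F(h)$ and the coefficients of all the operators in~\eqref{inv:eq}, for both systems, are functions of $t$ and of $z_i,D^ih$, $i\leq c$. Likewise $\theta(h)$ is a combination of $\xi,dz_i,dD^ih$, $i\leq c$, with such coefficients. For some $\rho_0>0$, these functions are holomorphic and bounded, uniformly for small $\varepsilon$, when $|\operatorname{Im}t|<2\rho_0$ and their other arguments stay in any given bounded set.

\subsection{Norms and basic estimates}

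The \emph{order} of a function, form or operator is the largest $j$ such that $z_j$, $dz_j$ or $D^j$ occurs in it. The order of a product is at most the sum of the orders. Fix
$$K=m(m+3),\qquad A=200K,\qquad \sigma=\frac1{384K},\qquad M=\frac{12KA}{\sigma}.$$
Define $\kappa>0$ by $(4KA)^\kappa=3/2$, and set $p_0=1+\kappa/2$. Coefficients are holomorphic, real for real arguments, and periodic in $t$. We write $|\cdot|$ for their supremum on
$$\WW_\rho=\{|\operatorname{Im}t|<\rho,\ |z_j|<\rho\,e^{j^{p_0}}\text{ for all }j\},\qquad \rho_0\leq\rho\leq2\rho_0 .$$

One stage of the iteration is governed by a large integer $q$. Put
$$\Lambda=e^{q^\kappa},\qquad X=\Lambda^q=e^{q^{1+\kappa}}.$$
Constants $C$ do not depend on $q,\varepsilon,\rho$. All objects in a stage have order at most $Cq$. The sign $\lesssim$ denotes an inequality that holds up to a factor $\exp(Cq^{p_0})$, after decreasing $\rho$ by $Cq^{-2}$. This factor absorbs any fixed power of $\Lambda$. For large $q$, it is smaller than any fixed positive power of $X$. A stage uses a bounded number of such inequalities, so it decreases $\rho$ by less than $1/q$.

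Let $\beta_i$ be the coefficient of $dz_i$ in a form $\beta$, or of $D^i$ in an operator. The coefficient of $\xi$ is included in $\beta_0$, and a function has only the coefficient $i=0$. For $1\leq\lambda\leq\Lambda^2$, set
$$\|\beta\|_\lambda=\max_i\lambda^i|\beta_i|,\qquad
N_\lambda(\beta)=\|\beta\|_\lambda+\max_i\max_{k>q}\lambda^{i+k-q}|\partial_k\beta_i| .$$
The two norms agree on objects of order at most $q$. For functions we also use $N^1_\lambda(f)=N_\lambda(f)+N_\lambda(df)$. Define a partial primitive of a form by
$$\II\beta=\sum_{j>q}\int_0^1\beta_j(t,z_0,\ldots,z_{j-1},sz_j,0,0,\ldots)\,z_j\,ds .$$
Then $\II df=f-f|_{z_j=0,\ j>q}$. Hence $\II d\II=\II$, and $\Pi=1-d\II$ projects onto $\ker\II$. Finally, let $\beta^\flat$ be obtained from $\beta$ by setting $z_j$ and $dz_j$ to zero for $j>(A+1)q$. This truncation commutes with $\II$ and does not increase norms.

Appendix A proves the following five facts.
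\begin{itemize}
\item[(a)] If $\mu$ is an operator and $\beta$ is a function, form or operator, then $N_\lambda(\mu\beta)\lesssim N_\lambda(\mu)N_\lambda(\beta)$. The same holds for $\|\cdot\|_\lambda$.
\item[(b)] $N^1_\lambda(\II\beta)\lesssim N_\lambda(\beta)$.
\item[(c)] If $\II\alpha=0$ and $\lambda\leq\Lambda$, then $\|\alpha\|_{\lambda^2}\lesssim\lambda^qN_\lambda(\alpha)$.
\item[(d)] If $\lambda=\Lambda^{3/4}$, then $N_\lambda(\beta-\beta^\flat)\lesssim X^{-A/4}N_\Lambda(\beta)$.
\item[(e)] Any $m\times m$ operator $\mu$ is a sum $Z_1+\cdots+Z_K$ with $Z_l^2=0$. Each $Z_l$ is linear in $\mu$, has order at most one more than $\mu$, and has both norms $\lesssim$ those of $\mu$.
\end{itemize}
By (e), the operator $\mathcal U(\mu)=(1+Z_1)\cdots(1+Z_K)$ equals $1+\mu$ up to terms of degree at least two in $\mu$. It has the exact differential inverse $(1-Z_K)\cdots(1-Z_1)$. The price is a growth of the order. Fact (c) pays for it, by turning smallness at the frequency $\lambda$ into smallness at the frequency $\lambda^2$.

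\subsection{The iteration}

Assume that $h,P,P^{-1}$ have order at most $q/2$, that $h(t,0)=0$, that $|D^i(h-h_0)|\leq1$ for $i\leq c$, and that
\begin{equation}\label{hyp:eq}
|F(h)|\leq X^{-2},\qquad \|\theta(h)-P\omega\|_\Lambda\leq X^{-8\sigma},\qquad \|P^{\pm1}\|_\Lambda\leq X^\sigma .
\end{equation}
For large $q$, we construct $h_+,P_+$ satisfying~\eqref{hyp:eq} with
$$q_+=4KAq,\qquad \Lambda_+=\Lambda^{3/2},\qquad X_+=X^{6KA}.$$
Our choice of constants gives
\begin{equation}\label{arith:eq}
X_+^\sigma=X^{25K/8},\qquad X_+^{8\sigma}=X^{A/8},\qquad X^{\sigma M}=X_+^2 .
\end{equation}
Put $\lambda=\Lambda^{3/4}$. Estimates in $N$ or $N^1$ without a subscript hold at both frequencies $\Lambda$ and $\lambda$.

\emph{Step 1: the dependence on $h$.} Cauchy's inequality gives $N^1(F(h))\lesssim X^{-1}$ and $N(\tilde\xi)\lesssim X$. By~\eqref{inv:eq} and~\eqref{dF:eq},
$$(\tilde\xi,dw)=\tilde R\,(dF+\varepsilon[F,\tilde\xi])+\tilde S\,\theta(h).$$
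Therefore $N(dh)\lesssim X^\sigma$. Equip functions with $N^1$ and forms with $N$. By (a) and the chain rule, the first and second derivatives of the maps $F$ and $\theta$ are $\lesssim X^\sigma$ within distance $X^{-\sigma}$ of $h$. Indeed, each of their terms contains at most one factor $dD^ih$.

For a variation $\delta h=(\delta x,\delta w)$, put $\chi=\varepsilon^{-1}\delta\gamma\,\gamma^{-1}$. This is an invertible linear function of $\delta x$. As in~\eqref{dF:eq}, at the point $h$,
$$\delta F=\tilde\LL(\chi,\delta w)-\varepsilon[F(h),\chi].$$
The forms $\delta\theta$ and $d\big(\tilde\Omega(\chi,\delta w)\big)$ have the same terms in the $dD^i\delta h$. Their other terms involve only $\xi$ and the $dz_j$ with $j\leq q$, so they are killed by $\II$. Thus
$$\II\,\delta\theta=\II d\big(\tilde\Omega(\chi,\delta w)\big).$$

Consider pairs of functions $s=(s',s'')$ with $s''$ in the range of $\II$. Let $\mathcal Rs$ be the variation $\delta h$ defined by $(\chi,\delta w)=\tilde Rs'+\tilde Ss''$, with coefficients frozen at $h$. Then $N^1(\mathcal Rs)\lesssim X^\sigma N^1(s)$. Since $\II\theta(h)=0$, we can write
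$$\big(F(h+\mathcal Rs),\ \II\theta(h+\mathcal Rs)\big)=(F(h),0)+s+\mathcal N(s),\qquad \mathcal N(0)=0 .$$
By~\eqref{inv:eq} and the two variation formulas, the derivative of $\mathcal N$ at $s$ is $\lesssim X^{3\sigma}N^1(s)+X^{\sigma-1}$.

\emph{Step 2: adapting $h$ to a change of $P\omega$.} Let $\beta$ be a column of $m$ forms with $N(\beta)\lesssim X^{-8\sigma}$. Define
$$s_0=0,\qquad s_{i+1}=(-F(h),\II\beta)-\mathcal N(s_i),$$
$$H(\beta)=h+\mathcal Rs_M,\qquad E(\beta)=\theta(H(\beta))-P\omega-\beta .$$
For $i\leq M+1$ we have $N^1(s_i)\lesssim X^{-8\sigma}$, and at this size the Lipschitz constant of $\mathcal N$ is $\lesssim X^{-5\sigma}$. The pair $(F(H(\beta)),\II E(\beta))$ equals $s_M-s_{M+1}$. Hence
\begin{equation}\label{res:eq}
N^1\big(F(H(\beta))\big)+N^1\big(\II E(\beta)\big)\leq X^{-\sigma M}=X_+^{-2}.
\end{equation}
The Lipschitz constant of $\beta\mapsto s_M$ is $\lesssim1$, so that of $E$ is $\lesssim X^{2\sigma}$. For $\beta=0$ we have $N^1(s_M)\lesssim X^{-1}$, whence $N(E(0))\lesssim X^{-8\sigma}$.

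Only operators of bounded degree in $D$ have been used. So the order of $H(\beta)$ exceeds the larger of the orders of $h$ and $\beta$ by at most a constant. Also $H(\beta)$ vanishes at $z=0$. Finally, $H(\beta)$ depends only on $\II\beta$, so
\begin{equation}\label{shift:eq}
E(\alpha+\beta)=E(\beta)-\alpha\qquad\text{if }\II\alpha=0 .
\end{equation}

\emph{Step 3: changing $P$.} Since $(\xi,dz_0)=SP^{-1}(P\omega)$, any column $\alpha$ of $m$ forms can be written $\alpha=\mu_\alpha P\omega$. The operator $\mu_\alpha$ is linear in $\alpha$, and $N(\mu_\alpha)\lesssim X^\sigma N(\alpha)$. Define $\mathcal Q$ by
$$\mathcal U(\mu_\alpha)P\omega=P\omega+\alpha+\mathcal Q(\alpha).$$
This is a polynomial in $\alpha$ with terms of degrees $2$ to $K$. For $N(\alpha)\lesssim X^{-8\sigma}$, its Lipschitz constant is $\lesssim X^{3\sigma}X^{-8\sigma}$. Set
$$\alpha_0=0,\qquad \alpha_{l+1}=\Pi E(\mathcal Q(\alpha_l)).$$
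By (b), the iterated map has Lipschitz constant $\lesssim X^{-3\sigma}$. So $N(\alpha_l)\lesssim X^{-8\sigma}$ for $l\leq M+1$, and $N(\alpha_{M+1}-\alpha_M)\leq X_+^{-2}$. We now define
$$\alpha=\alpha_M^\flat,\qquad \beta=\alpha+\mathcal Q(\alpha),\qquad P_+=\mathcal U(\mu_\alpha)P,\qquad h_+=H(\beta).$$
Note that $\II\alpha=0$ and $\theta(h_+)-P_+\omega=E(\beta)$.

\emph{Step 4: the new estimates.} The operators $Z_l$ associated with $\mu_\alpha$ have order at most $(A+2)q$. So $h_+$ and $P_+^{\pm1}$ have order at most $K(A+2)q+q\leq q_+/2$. The first inequality of~\eqref{hyp:eq} for $h_+$ follows from~\eqref{res:eq}.

By~\eqref{shift:eq}, $\Pi E(\beta)=\Pi E(\mathcal Q(\alpha))-\alpha$. Comparing $\alpha$ with $\alpha_M$ and using (d), we get
$$N_\lambda(\Pi E(\beta))\lesssim N_\lambda(\alpha-\alpha_M)+N_\lambda(\alpha_{M+1}-\alpha_M)\lesssim X^{-A/4}.$$
As $\lambda^2=\Lambda_+$, fact (c) gives $\|\Pi E(\beta)\|_{\Lambda_+}\lesssim X^{1-A/4}$. The remaining part $d\II E(\beta)$ has order at most $q_+$. By~\eqref{res:eq}, its norm at $\Lambda_+$ is at most $X_+\cdot X_+^{-2}$. In view of~\eqref{arith:eq}, the second inequality of~\eqref{hyp:eq} follows.

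Fact (c) also gives $\|\alpha\|_{\Lambda_+}\lesssim X$. Moreover $\|P^{\pm1}\|_{\Lambda_+}\leq\Lambda^{q/4}X^\sigma\leq X$. Hence $\|\mu_\alpha\|_{\Lambda_+}\lesssim X^2$ and $\|P_+^{\pm1}\|_{\Lambda_+}\lesssim X^{2K+1}$. By~\eqref{arith:eq}, this gives the third inequality. The bounds on $s_M$ and $\mu_\alpha$ at the frequency $\Lambda$ also yield
\begin{equation}\label{incr:eq}
|D^i(h_+-h)|\leq X^{-\sigma}\quad(i\leq c),\qquad \|P_+^{\pm1}-P^{\pm1}\|_\Lambda\leq X^{-\sigma}.
\end{equation}

\emph{Step 5: convergence.} Put $q_\ell=(4KA)^\ell q_0$. Take $q_0$ so large that the above steps apply at every stage, $\sum1/q_\ell<\rho_0$ and $\sum X_\ell^{-\sigma}<1$. Then take $\varepsilon>0$ so small that $h_0,P_0$ satisfy~\eqref{hyp:eq} for $q_0$. By~\eqref{incr:eq}, the condition $|D^i(h-h_0)|\leq1$ persists and the iteration never stops.

The functions $h_\ell$ converge uniformly on $\WW_{\rho_0}$. Regard an operator $\sum\mu_iD^i$ as the function $\sum\mu_i(t,z)\upsilon_i$, and a form as a function of $(t,z,\xi,\upsilon)$ with $\upsilon_i=dz_i$. The series $\sum_\ell X_\ell^{-\sigma}q_{\ell+1}\exp(q_{\ell+1}^{p_0})$ converges. So, for $\xi$ bounded and $|\upsilon_i|\leq Ce^{i^{p_0}}$, the $P_\ell^{\pm1}$ converge uniformly and $\theta(h_\ell)-P_\ell\omega$ tends uniformly to zero. The limit solves~\eqref{goal:eq}, with $P^{\pm1}$ of infinite order. Appendix B deduces that the map $z\mapsto(D^kw)_k$ has an inverse of the same form. Returning to the original variables, we have obtained the following statement.

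\begin{thm}\label{equiv:thm}
Take two analytic systems~\eqref{two:eq} with $m\geq2$ inputs, and a regular loop of each. There exist $p>1$, open neighborhoods $\VV,\tilde\VV\subset\TT\times\JJ_p$ of the jets of the two reference controls, and analytic maps $\gamma:\VV\to G$, $\nu:\VV\to\RR^m$, $\tilde\nu:\tilde\VV\to\RR^m$, with the following properties.

The map $(t,z)\mapsto(t,(D^k\nu)_k)$ is a homeomorphism from $\VV$ onto $\tilde\VV$, whose inverse is $(t,z)\mapsto(t,(D^k\tilde\nu)_k)$. On any time interval, the formulas
$$\tilde g=\gamma(t,u,\dot u,\ldots)\,g,\qquad v=\nu(t,u,\dot u,\ldots),\qquad u=\tilde\nu(t,v,\dot v,\ldots)$$
define a bijection between the trajectories of the two systems with admissible controls. It maps one reference loop to the other and commutes with right translations.
\end{thm}

\section{A symmetry preserving flat output}\label{flat:sec}

We return to~\eqref{dyn:eq}, with $m\geq3$. The explicit time in theorem~\ref{equiv:thm} can be replaced by the phase of the pulse. Consider smooth controls such that $u_1+\imath u_2$ never vanishes and its argument $\phi$ satisfies $\dot\phi>0$. Put
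$$r=\big(|u_1+\imath u_2|,u_3,\ldots,u_m\big)/\dot\phi\ \in\RR^{m-1}.$$
Then~\eqref{dyn:eq} becomes
\begin{equation}\label{phase:eq}
\imath\frac{dU}{d\phi}=\Big(r_1(\cos\phi\,H_1+\sin\phi\,H_2)+\sum_{k\geq3}r_{k-1}H_k\Big)U,
\end{equation}
a periodic system with $m-1\geq2$ inputs. Define the \emph{reduced jet}
$$[u]=\big(\phi\bmod2\pi,\ r,\ dr/d\phi,\ d^2r/d\phi^2,\ldots\big).$$
Each entry is a time-independent function of finitely many derivatives of $u$. It is unchanged by increasing re-parameterizations of the trajectory. From now on, $u$ is admissible for $\VV\subset\TT\times\JJ_p$ when $[u]$ is a continuous path in $\VV$.

Take two controllable systems~\eqref{dyn:eq} with the same $n$ and $m$. By appendix C, for some integer $k$, both systems~\eqref{phase:eq} have a regular loop of period $2\pi k$, with $r_1>0$, whose control has no period $2\pi k'$ with $k'$ an integer, $0<k'<k$. Theorem~\ref{equiv:thm} applies after rescaling the period.

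The resulting maps depend on $\phi$ modulo $2\pi k$. However, by analyticity, the jets of a reference control at $\phi$ and $\phi+2\pi k'$ differ. By compactness, finitely many derivatives separate them uniformly in $\phi$. So, after shrinking the two neighborhoods, the reduced jet determines $\phi$ modulo $2\pi k$. We also shrink them so that $r_1>0$. This proves the next result.

\begin{thm}\label{geo:thm}
Take two controllable systems~\eqref{dyn:eq} on $SU(n)$ with the same number $m\geq3$ of controls. There exist $p>1$, open sets $\VV,\tilde\VV\subset\TT\times\JJ_p$, each containing the reduced jets of a periodic analytic control, and analytic maps $\gamma,\nu,\tilde\nu$, such that
$$\tilde U=\gamma([u])\,U,\qquad v=\dot\phi\;\nu([u]),\qquad u=\dot\phi\;\tilde\nu([v])$$
define a bijection between admissible trajectories. Corresponding controls have the same phase $\phi$. The bijection is time-independent and commutes with right translations and with increasing time re-parameterizations.
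\end{thm}

We now choose as second system the Frenet equations of a homogeneous space. Let $n\geq3$ and, at first, $m=2n-2$. Consider
\begin{equation}\label{frenet:eq}
\imath\dot{\tilde U}=J(v)\,\tilde U,
\end{equation}
where $J(v)$ ranges over the real symmetric tridiagonal matrices of trace zero. We take $v_1,v_2$ to be its first two diagonal entries. This system is controllable. Let $\Gamma$ be the open cone of controls for which the entries next to the diagonal are positive. By appendix C, the reference control can be chosen in $\Gamma$. After shrinking $\tilde\VV$, all admissible controls lie in $\Gamma$.

Let $y\in\CC\PP^{n-1}$ be the line spanned by the first row of $\tilde U$. A curve $y$ is \emph{nondegenerate} if a lift $Y(t)\in\CC^n$ has $Y,\dot Y,\ldots,Y^{(n-1)}$ independent at all times. For such a curve, apply the Gram--Schmidt process to
$$Y,\ \imath\dot Y,\ \ldots,\ \imath^{n-1}Y^{(n-1)}.$$
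Changing the lift multiplies the resulting unitary matrix by a scalar. Dividing by an $n$-th root of its determinant gives $n$ smooth curves $\tilde U$ in $SU(n)$, the Frenet frames of $y$.

For each of them, $\imath\dot{\tilde U}\tilde U^{-1}$ is Hermitian and traceless, has a positive superdiagonal, and vanishes above it. So it equals $J(v)$ with $v\in\Gamma$, and $v$ is the same for the $n$ frames. Conversely, a solution of~\eqref{frenet:eq} with $v\in\Gamma$ is the result of this process applied to its first row. Both $\tilde U$ and $v$ are explicit functions of finitely many derivatives of $y$.

For $m>2n-2$, we append to~\eqref{frenet:eq} controls $v_k$ with zero Hamiltonian, and we append the scalars $v_k/\dot\phi$ to the output. The output space is then
$$\YY=\CC\PP^{n-1}\times\RR^{m-2n+2},$$
with trivial action on the second factor.

For $(n,m)=(4,5)$, we use the double cover $SU(4)\to SO(6)$ and take $\YY=\mathbb S^5$. A curve is now nondegenerate if $y,\ldots,y^{(4)}$ are independent. Its classical Frenet frame in $SO(6)$ has curvatures $\varkappa_1,\ldots,\varkappa_4>0$ and $\varkappa_5\in\RR$, and has two lifts to $SU(4)$. The Frenet equations form a controllable system~\eqref{dyn:eq}. Appendix C applies to it in the coordinates $v=(\varkappa_5,\varkappa_1-\varkappa_2,\varkappa_2,\varkappa_3,\varkappa_4)$.

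In all cases, call a curve in $\YY$ \emph{admissible} if it is nondegenerate and its Frenet control $v$ is admissible for $\tilde\VV$. This is an open condition, which imposes no differential equation. More precisely, let $\bar y$ be the output of the reference loop. \emph{Within a bounded set of a Gevrey class, every curve sufficiently close to $\bar y$ in the $C^\infty$ topology is admissible.} Indeed, the reduced control of the curve, as a function of $\phi$, is obtained by differentiation, composition and inversion. These operations preserve uniform Gevrey bounds~\cite{Kom}. Under such bounds, convergence of each derivative implies convergence in $\JJ_p$.

The number of controls cannot be lowered. Set
$$m_n=2n-2\quad(n\neq4),\qquad m_4=5 .$$
This is the least codimension of a proper closed subgroup of $SU(n)$ (see, e.g.,~\cite{Mann}). So $SU(n)$ acts trivially on every manifold of dimension less than $m_n$. A flat output takes its values in a manifold of dimension $m$. If $m<m_n$ and the output is compatible with right translations, all the translates of a trajectory have the same output, and the trajectory cannot be recovered. Combining these facts with theorem~\ref{geo:thm}, we obtain the following.

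\begin{thm}\label{flat:thm}
Let~\eqref{dyn:eq} be controllable, with $n\geq3$.

If $m\geq m_n$, there exist $p>1$, an open set $\VV\subset\TT\times\JJ_p$ containing the reduced jets of a periodic analytic control, and an analytic map $\eta:\VV\to\YY$, such that
$$y=\eta([u])\cdot U$$
is a symmetry preserving flat output of infinite order. That is, the outputs of the admissible trajectories are exactly the admissible curves of $\YY$. Each such curve is the output of exactly $n$ admissible trajectories (two if $\YY=\mathbb S^5$), namely
\begin{equation}\label{param:eq}
u=\dot\phi\;\tilde\nu([v]),\qquad U=\gamma([u])^{-1}\,\tilde U,
\end{equation}
where $v$ is its Frenet control and $\tilde U$ is one of its Frenet frames.

If $m<m_n$, there is no flat output compatible with right translations, of finite or infinite order.
\end{thm}

\section{Motion planning}\label{plan:sec}

Assume $n\geq3$ and $m\geq m_n$. Admissibility restricts the control, but neither the state nor the duration. This is enough to reach every gate.

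Let $\bar U(s)$ be the reference loop, parameterized by its phase $s$ and translated so that $\bar U(0)=I$. Its period is $2\pi k$ and its output is $\bar y(s)$. Write the goal gate as $\exp\Xi$, with $\Xi$ in a fixed bounded subset of $\mathfrak{su}(n)$. Take a Gevrey function $\psi:\RR\to[0,1]$ equal to $0$ on $]-\infty,1/4]$ and to $1$ on $[3/4,+\infty[$. For an integer $L$, put $s_L=2\pi kL$ and
\begin{equation}\label{curve:eq}
y(s)=\bar y(s)\cdot\exp\big(\psi(s/s_L)\,\Xi\big),\qquad 0\leq s\leq s_L .
\end{equation}

On $[s_0-1,s_0+1]$, the translate $y(s)\cdot\exp(-\psi(s_0/s_L)\Xi)$ is bounded in a fixed Gevrey class. As $L\to\infty$, it tends to $\bar y$ with all derivatives, uniformly in $s_0$ and $\Xi$. Admissibility is invariant under translations. So, for one sufficiently large $L$, all the curves~\eqref{curve:eq} are admissible.

Among the trajectories~\eqref{param:eq}, exactly one stays close to $\bar U(s)\exp(\psi(s/s_L)\Xi)$, since the others differ from it by nontrivial central elements. Near both ends of the interval, $y$ is a translate of $\bar y$. As~\eqref{param:eq} involves only the jet of $y$ at the current point, this trajectory equals $\bar U(s)$ near $s=0$ and $\bar U(s)\exp\Xi$ near $s=s_L$. It remains to choose the clock, as in~\cite{PR}.

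\begin{thm}\label{steer:thm}
Let~\eqref{dyn:eq} be controllable, with $n\geq3$ and $m\geq m_n$. There is an integer $L$, independent of the goal gate, such that the curve~\eqref{curve:eq} is admissible. Let $u^*(s)$ be the control given by~\eqref{param:eq}. Take $T>0$ and a smooth increasing bijection $\varsigma:[0,T]\to[0,s_L]$ whose derivatives all vanish at $0$ and $T$. Then
$$u(t)=\dot\varsigma(t)\,u^*(\varsigma(t))$$
is a $C^\infty$ pulse, vanishing with all its derivatives at both ends, that steers~\eqref{dyn:eq} from $I$ to $\exp\Xi$.
\end{thm}

\section{Concluding remarks}\label{concl:sec}

Theorem~\ref{equiv:thm} allows a drift and a nonlinear dependence on the control. Its conclusion is false at finite order. With $e_k=-\imath\sigma_k$, where the $\sigma_k$ are the Pauli matrices, consider a qubit with an intensity-dependent frequency shift:
$$\dot g=\big(u_1e_1+u_2e_2+(u_1^2+u_2^2)e_3\big)g .$$
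The constant control $(0,u_2)$ with $u_2^2+u_2^4=1$ gives a regular loop. So does the control $(0,1)$ for the flat qubit of~\cite{PR}. Hence the two systems are equivalent. If the equivalence had finite order, $g$ would be a function of $t,y,\ldots,y^{(j)}$, depending effectively on $y^{(j)}$. Varying $y^{(j+1)}$ would then move $\dot gg^{-1}$ along a segment inside a strictly convex paraboloid, which is impossible. This is the ruled manifold argument of~\cite{Rou,Slu}.

Our results are local with respect to the control. For two controls, the equivalence obtained is time-periodic rather than time-independent. The constants in the proof are very large, and we make no claim about numerical efficiency.

\appendix

\noindent\emph{A -- Proof of the estimates (a)--(e)}

(a) For $j\leq Cq$, the ratio of two consecutive radii of $\WW_\rho$ is at most $\exp(Cq^{p_0-1})$. Cauchy's inequality therefore gives $|Df|\leq\exp(Cq^{p_0-1})|f|$, after decreasing $\rho$ by $q^{-4}$.

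For a form or an operator, the coefficients of $D\beta$ are $D(\beta_i)+\beta_{i-1}$, up to bounded multiples of $\beta_0$ coming from $D\xi$. Also $\partial_kD=D\partial_k+\partial_{k-1}$. When $k=q+1$, we bound $\partial_{k-1}\beta_i$ by Cauchy's inequality. It follows that $D$ multiplies either norm by at most $\lambda\exp(Cq^{p_0-1})$, and the same is true for functions. Applying this $i\leq Cq$ times gives $N_\lambda(D^i\beta)\lesssim\lambda^iN_\lambda(\beta)$, and likewise for $\|\cdot\|_\lambda$. Multiplying by $\mu_i$ and summing over $i$ proves (a).

(b) Normalize $N_\lambda(\beta)=1$. Write $\beta_j^s$ for $\beta_j(t,z_0,\ldots,z_{j-1},sz_j,0,\ldots)$. For $k>q$,
\begin{equation}\label{dI:eq}
\partial_k\II\beta=\int_0^1\beta_k^s\,ds+\sum_{j\geq k}\int_0^1(\partial_k\beta_j^s)\,z_j\,ds .
\end{equation}
Since $|z_j|\lesssim1$ and $|\beta_j|\leq\lambda^{-j}$, Cauchy's inequality gives $|\II\beta|\lesssim\lambda^{-q}$ and $|\partial_k\II\beta|\lesssim\lambda^{-k}$. One more use of it gives the required bounds on $\partial_i\II\beta$ and $\partial_i\partial_k\II\beta$ for $i\leq q$.

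By symmetry, it remains to treat $q<i\leq k$. Apply $\partial_i$ to~\eqref{dI:eq}. Each resulting term contains some $\partial_i\beta_j$ with $j\geq k$, possibly differentiated once more. So it is $\lesssim\lambda^{-k-i+q}$, as required.

(c) Normalize $N_\lambda(\alpha)=1$. We must show $|\alpha_k|\lesssim\lambda^{q-2k}$. This is clear for $k\leq q$. For $k>q$, the left side of~\eqref{dI:eq} vanishes, and $|\partial_k\alpha_j|\leq\lambda^{q-2k}$ for $j\geq k$. So $|\int_0^1\alpha_k^s\,ds|\lesssim\lambda^{q-2k}$. The arguments of $\alpha_k$ and $\alpha_k^s$ differ only in the variables $z_j$ with $j\geq k$, for which $|\partial_j\alpha_k|\leq\lambda^{q-2k}$. Hence $|\alpha_k-\alpha_k^s|\lesssim\lambda^{q-2k}$.

(d) Normalize $N_\Lambda(\beta)=1$. If $i$ or $k$ exceeds $(A+1)q$, passing from $\Lambda$ to $\lambda$ multiplies the corresponding weight by at most $X^{-A/4}$. If $i\leq(A+1)q$, the mean value inequality gives $|\beta_i-\beta_i^\flat|\lesssim\Lambda^{-i}X^{-A}$. By Cauchy's inequality, the derivative $\partial_k$ of this difference obeys the same bound. For $k\leq(A+1)q$ its weight is at most $\Lambda^iX^{3A/4}$, which proves (d).

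(e) For a scalar operator $\ell$ and a function $f$, the matrix
$$Z(\ell,f)=\begin{pmatrix}1\\ f\end{pmatrix}\ell\begin{pmatrix}-f&1\end{pmatrix}$$
has square zero. The diagonal of $Z(\ell,f)+Z(-f\ell,1)$ is $([f,\ell],0)$.

Let $B_j$ be the Bernoulli polynomials, and put $\pi_j(x)=-\imath^jB_{j+1}(x/\imath)/(j+1)$. Then $\pi_j(x)-\pi_j(x+\imath)=x^j$. Therefore
$$\sum_j\mu_jD^j=[e^{\imath t},\ell],\qquad \ell=\sum_j\mu_je^{-\imath t}\pi_j(D).$$
Taking real parts, every real scalar operator is of the form $[\cos t,\ell_1]+[\sin t,\ell_2]$. The coefficients of $\pi_j$ are at most $C^{j+1}(j+1)!\lesssim1$, so $\ell_1,\ell_2$ satisfy the required bounds.

Since $m\geq2$, each diagonal entry of an $m\times m$ operator is thus produced by four square-zero matrices placed in a $2\times2$ block. What remains is a sum of $m(m-1)$ matrices having a single off-diagonal entry. The total is $K$.

\medskip
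\noindent\emph{B -- Proof that the limit transformation is invertible}

We first bound iterated total derivatives. Let $1<p<p'\leq2$, $0<\tau\leq4$ and $0<\delta\leq1$. Let $f$ be holomorphic and bounded by $1$ on the polydisc with center $(t,z)$ and radii $\rho$ and $\rho e^{j^{p'}}$. If $|z|_{p,\tau}\leq B$ with $B\geq3$, we claim that
\begin{equation}\label{prol:eq}
\big|(D^kf(t,z))_k\big|_{p,\tau+\delta}\leq\exp\big(C(\delta^{-1}\log B)^C\big),
\end{equation}
where $C$ depends only on $p,p',\rho$.

Indeed, $D^kf$ is the $k$-th derivative at $\zeta=0$ of $f(t+\zeta,z(\zeta))$, where $z_j(\zeta)=\sum_{l\leq k}z_{j+l}\zeta^l/l!$. By convexity and $p<p'$,
$$\tau(j+l)^p\leq(\tau+\delta/2)\,l^p+j^{p'}+C\delta^{-C}.$$
Since $l^p\leq lk^{p-1}$, the point $(t+\zeta,z(\zeta))$ stays in the polydisc for
$$|\zeta|\leq B^{-1}\exp\big(-C\delta^{-C}-(\tau+\delta/2)k^{p-1}\big),$$
with a larger $C$. Cauchy's inequality gives
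$$|D^kf|\leq k!\,B^k\exp\big(Ck\delta^{-C}+(\tau+\delta/2)k^p\big).$$
Maximizing over $k$ after division by $e^{(\tau+\delta)k^p}$ proves~\eqref{prol:eq}.

The argument also applies to operators, by regarding the sequence $\upsilon$ on which they act as further jet variables. It applies to forms as well. In that case, let $\xi(\zeta)$ solve the linearized equation on the same disc, where it remains bounded.

Now fix $1<p<p_1<p_0$. Let $\mathcal B_\tau$ be the complex Banach space with norm $|\cdot|_{p_1,\tau}$, for $1/2\leq\tau\leq4$. Write $\Delta(\delta)$ for any bound of the form $\exp(C\delta^{-C})$. Let $h=(x,w)$ be the limit found in section~\ref{equiv:sec}, and set
$$\FF_t(z)=(D^kw(t,z))_k .$$
By~\eqref{prol:eq}, there is a radius, independent of $\tau$ and $\delta$, such that $\FF_t$ is holomorphic from the ball of that radius in $\mathcal B_\tau$ to $\mathcal B_{\tau+\delta}$, and bounded there by $\Delta(\delta)$. This is uniform for $t$ in a complex strip, and $\FF_t(0)=0$.

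Let $\omega^\sharp$ send a tangent vector $(\xi,\upsilon)$ at $z$ to the sequence of values of the forms $D^k\omega$. By~\eqref{inv:eq}, it is bijective, and its inverse is given by $S$ and its total derivatives. Define $\tilde\omega^\sharp$ at $\FF_t(z)$ in the same way. Let $P^\sharp$ denote the action of $P$ on jets. By~\eqref{prol:eq} and the uniform convergence in step~5, the identities $P_\ell P_\ell^{-1}=P_\ell^{-1}P_\ell=1$ pass to the limit on jets. The same is true of~\eqref{goal:eq} and its total derivatives. Using~\eqref{dF:eq} with $F=0$, we get
$$\tilde\omega^\sharp\begin{pmatrix}\operatorname{Ad}\gamma&*\\0&\FF_t'(z)\end{pmatrix}=P^\sharp\,\omega^\sharp .$$
Hence $\FF_t'(z)$ has a two-sided inverse, namely the lower right block of $(\omega^\sharp)^{-1}(P^{-1})^\sharp\tilde\omega^\sharp$. Apply~\eqref{prol:eq} to each factor with a fraction of $\delta$, taking $B=\Delta(\delta)$ for $\tilde\omega^\sharp$. We find that this inverse is holomorphic in $(t,z)$ and has norm at most $\Delta(\delta)$ from $\mathcal B_\tau$ to $\mathcal B_{\tau+\delta}$.

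We conclude by Newton's method in a scale of spaces, as in~\cite{Zeh}. For $\tilde z$ small in $\mathcal B_1$, set
$$z^0=0,\qquad z^{k+1}=z^k+\FF_t'(z^k)^{-1}\big(\tilde z-\FF_t(z^k)\big).$$
Take $\delta_k=1/(4(k+1)^2)$, $\tau_0=1$ and $\tau_{k+1}=\tau_k+2\delta_k$, so that $\tau_k<2$. Let $\epsilon_k$ be the norm of $\tilde z-\FF_t(z^k)$ in $\mathcal B_{\tau_k}$. The $k$-th increment has norm at most $\Delta(\delta_k)\epsilon_k$ in $\mathcal B_{\tau_k+\delta_k}$. Taylor's formula then gives $\epsilon_{k+1}\leq\Delta(\delta_k)\epsilon_k^2$. Since $\sum2^{-k}\log\Delta(\delta_k)<\infty$, we obtain
$$\Delta(\delta_k)\epsilon_k\leq(C\epsilon_0)^{2^k}.$$
For small $\epsilon_0$, the iterates thus stay in the domain and converge in $\mathcal B_2$. Their limit $\mathcal Z(t,\tilde z)$ is holomorphic, has norm $O(\epsilon_0)$, is real for real data, and satisfies $\FF_t(\mathcal Z)=\tilde z$.

Suppose $\FF_t(z)=\FF_t(\hat z)$, with $z,\hat z$ small in $\mathcal B_2$. By Taylor's formula, the norms of $z-\hat z$ in $\mathcal B_{1+\tau_k}$ satisfy the same quadratic recursion. So $z=\hat z$, and $\mathcal Z$ is also a left inverse of $\FF_t$ near $0$ in $\mathcal B_{1/2}$.

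Let $\mathsf s$ be the shift of sequences. By construction, $\partial_t\FF_t+\FF_t'(z)\,\mathsf sz=\mathsf s\FF_t(z)$. Applying $D$ to $\FF_t(\mathcal Z)=\tilde z$, for $\tilde z\in\JJ_p$, gives $\FF_t'(\mathcal Z)(D\mathcal Z-\mathsf s\mathcal Z)=0$. Thus $\mathcal Z=(D^k\mathcal Z_0)_k$.

Finally, apply~\eqref{prol:eq} with the exponents $p<p_1$ to $w$ and to $\mathcal Z_0$. On a fixed neighborhood of $\TT\times\{0\}$ in the complexification of $\TT\times\JJ_p$, both $\FF$ and $\mathcal Z$ are locally bounded for each norm $|\cdot|_{p,\tau}$. Being holomorphic, they are continuous with values in $\JJ_p$. They therefore restrict to mutually inverse homeomorphisms between open neighborhoods of $\TT\times\{0\}$.

\medskip
\noindent\emph{C -- Existence of the reference loops}

Let~\eqref{dyn:eq} be controllable, with $m\geq3$. Let $\Gamma\subset\RR^m$ be an open cone, possibly $\RR^m$, containing a vector $e$ whose first two components vanish. We show that there is an integer $k_0$ with the following property. For every positive multiple $k$ of $k_0$, system~\eqref{phase:eq} has a regular loop of period $2\pi k$, with $r_1>0$ and $u\in\Gamma$, whose control has no smaller period that is a multiple of $2\pi$.

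The matrices $U^{-1}\imath H_jU$, for all $j$ and $U\in SU(n)$, span a nonzero ideal, hence all of $\mathfrak{su}(n)$. Finitely many values of $U$ suffice. By controllability, a piecewise constant control visits them. So these matrices still span along the trajectory of a nearby polynomial control. By analyticity, their time derivatives at $t=0$, up to some finite order, span as well.

These derivatives are polynomials in a finite jet of $u$. Hence the spanning property holds for a dense set of finite jets. In particular it holds for a trigonometric polynomial that is $C^1$-close to $e+\epsilon(\cos t,\sin t,0,\ldots,0)$, with $\epsilon$ small. This control lies in $\Gamma$. Its phase is increasing and makes one turn per period. We take the phase as time.

Suppose that a linear form annihilates $U^{-1}HU$ for all $\phi$, when $H$ is any of $\cos\phi\,H_1+\sin\phi\,H_2,H_3,\ldots,H_m$. Then it annihilates $U^{-1}(\sum u_jH_j)U$. So it annihilates its derivative, which is $U^{-1}(\sum\frac{du_j}{d\phi}H_j)U$. As $r_1>0$, it also annihilates $U^{-1}(-\sin\phi\,H_1+\cos\phi\,H_2)U$, and is therefore zero. Thus the trajectory satisfies the regularity condition for~\eqref{phase:eq}.

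Consequently, the map $r\mapsto U(2\pi)$, with $U(0)=I$, is a submersion at this control when restricted to trigonometric perturbations of sufficiently high degree. Elements of finite order are dense in $SU(n)$. So a small perturbation gives $U(2\pi)^{k_0}=I$ for some $k_0$. It preserves regularity, $r_1>0$ and $u\in\Gamma$, which are open conditions.

Let $k$ be a multiple of $k_0$. Consider small trigonometric perturbations of period $2\pi k$ and of high degree. By regularity again, those with $U(2\pi k)=I$ form a submanifold of codimension $n^2-1$ through $0$. Those having a period $2\pi k'$, with $k'$ a proper divisor of $k$, lie in finitely many subspaces, whose codimension exceeds $n^2-1$ when the degree is large. Any small perturbation on the submanifold and outside these subspaces gives the required loop.

\end{document}
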